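\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pd}{\mathrm{pd}}
\newcommand{\card}{\mathrm{card}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the Number of Traversals Needed to Explain a Belief,\\
with Applications to Truth Maintenance and Diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darwiche showed that two traversals of a smooth deterministic DNNF (d-DNNF) count its models
under the assertion, retraction and flipping of every literal, and built truth maintenance and
belief revision systems on this operation. These systems report what follows from $n$ assumed
literals, but not which assumptions are responsible. We ask what it costs to find a
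subset-minimal set of responsible assumptions. The standard method takes $O(mn)$ time on a form
with $m$ edges. We give a deterministic $O(m)$ algorithm that finds a minimal conflict, or a
minimal explanation of an entailed literal, in any DNNF. It also shrinks an implicant of a
decision-DNNF to a prime implicant in linear time. We then show that no black-box use of the two
traversals can match this. To find a minimal conflict, deterministic algorithms need $\Theta(n)$
calls to the operation. Randomized algorithms need $\Theta(\sqrt n)$ calls when told only which
counts are zero, and $\Omega(n^{1/4})$ calls when told the exact counts. The $O(\sqrt n)$
algorithm has further uses. It explains a revised belief over any DNNF in expected time
$O(m\sqrt n)$, provided no assumption negates a default, and it shrinks an implicant of any
d-DNNF to a prime implicant in time $O(m\sqrt n)$ with bounded error.
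\end{abstract}

\section{Introduction}

A truth maintenance system has two duties. It must say what follows from the current assumptions,
and it must say why \cite{Doyle79,deKleer86}. The second duty is the one on which
dependency-directed backtracking and conflict-based diagnosis rely. An explanation is most useful
when it is \emph{minimal}, meaning that no assumption can be dropped from it.

Darwiche \cite{Darwiche00} discharged the first duty for theories compiled into smooth
deterministic decomposable negation normal form (d-DNNF). Given such a theory $\Delta$ and a set
of literals $S$, two traversals of $\Delta$ reveal the effect of every single change to $S$. In
particular, they identify each assumption that could be dropped from an explanation on its own.
Dropping one assumption may make another indispensable, however, and the traversals are then
repeated. This leads to the question of the present paper: \emph{how many traversals does a
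minimal explanation cost?}

Let $\Delta$ have $m$ edges and let $S$ have $n$ literals. The known answers are as follows.
\begin{enumerate}
\item Testing the literals one at a time takes $O(mn)$ operations. This is the method used for
explanations on d-DNNF and related languages \cite{Huang21}.
\item Divide and conquer uses $O(r\log(2n/r))$ tests to find an explanation of size $r\ge1$
\cite{Junker04,MJB13}. This is again of order $n$ when $r$ is large.
\item For ordered decision diagrams, a sweep along the variable order gives a minimal explanation
in linear time \cite{Subbarayan08,GSS11}.
\item A DNNF has no such order. For smooth DNNF, Gange and Stuckey \cite{GS12} obtain minimality
by trying one retraction at a time, and offer a faster greedy method that does not guarantee it.
\end{enumerate}
We know of no earlier worst-case bound below $O(mn)$ for general DNNF, decision-DNNF or d-DNNF.

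We give two answers. The first is that a minimal conflict costs a constant number of traversals,
provided the quantities that they compute are kept and repaired. This holds for every DNNF, needs
neither smoothness nor determinism, and respects any order of preference among the assumptions.
The repair is in the style of Even and Shiloach \cite{ES81}. What makes it sufficient is that a
derivative predicts the effect of a retraction exactly, so no retraction is ever undone.

The second answer concerns the two traversals as a black box. We show that $O(\sqrt n)$ calls
suffice in expectation, by adapting the parallel search method of Karp, Upfal and Wigderson
\cite{KUW88}. This covers explanations that the first method does not reach, including prime
implicants of arbitrary d-DNNF. The bound is optimal if the calls report only consistency. Exact
counts cannot bring it below order $n^{1/4}$, and without randomness order $n$ calls are needed
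even with exact counts.

Section~\ref{sec:def} defines explanations. Sections~\ref{sec:repair} and~\ref{sec:calls} present
the two answers. The next three sections apply them to truth maintenance, to belief revision and
diagnosis, and to prime implicants. Proofs are given in the appendix.

\section{Minimal Explanations}\label{sec:def}

A negation normal form is a rooted directed acyclic graph whose leaves are literals or constants
and whose other nodes are conjunctions or disjunctions. It is a DNNF if the children of each
conjunction share no atoms. It is a d-DNNF if, in addition, the children of each disjunction are
pairwise inconsistent. We never assume smoothness.

Throughout, $\Delta$ is a DNNF with $m\ge1$ edges, and $S$ is a consistent set of $n$ literals over
its atoms, so $n\le m+1$. After linear-time preprocessing, each conjunction has two children and
each literal labels at most one leaf. Time is measured on a random access machine with words of
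$O(\log m)$ bits.

\begin{definition}
A property $P$ of subsets of $S$ is \underline{monotone} if it holds for $S$ and passes from
a subset to its supersets. An \underline{explanation} of $P$ is a set $E\subseteq S$ that has
property $P$ while no proper subset of $E$ does.
\end{definition}

Explanations are thus minimal under inclusion, and need not have the least possible size.

Belief revision involves a set $\Sigma$ of atoms called \emph{defaults}. The cardinality of a
model is the number of defaults that it makes false. We write $\card(\Delta\cup R)$ for the least
cardinality of a model of $\Delta\cup R$, and take it to be $\infty$ if there is no model. Whenever
defaults are present, we assume that \emph{no literal of $S$ negates a default}. This is the case,
for instance, when defaults describe the health of components and $S$ describes observed signals.

We study three properties of a set $R\subseteq S$.
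\begin{description}
\item[Conflict:] $\Delta\cup R$ is inconsistent. Its explanations are the minimal conflicts.
\item[Fault bound:] $\card(\Delta\cup R)\ge K$, for an integer $K\ge1$. Conflict is the special
case $\Sigma=\emptyset$, $K=1$.
\item[Implication:] $R\models\Delta$. Its explanations are the prime implicants contained in $S$.
\end{description}
For example, let $\Delta=(A\wedge B)\vee(\neg A\wedge C)$ and $S=\{A,\neg B,\neg C\}$. The minimal
conflicts are $\{A,\neg B\}$ and $\{\neg B,\neg C\}$. Either $A$ or $\neg C$ can be dropped from
$S$, but not both.

\section{Retracting Literals without Starting Over}\label{sec:repair}

We begin with the quantities that two traversals compute for the fault bound.

\begin{definition}
A \underline{certificate} of a node is a tree obtained by unfolding the node, keeping one child of
each disjunction and both children of each conjunction, such that no leaf is false. A
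\underline{context} of a node $N$ is defined like a certificate of the root, except that one
occurrence of $N$ is left as a hole.
\end{definition}

The theory $\Delta$ is equivalent to the disjunction, over the certificates of its root, of the
conjunctions of their leaves. By decomposability, \emph{a certificate mentions each atom at most
once}.

Let $f(l)=1$ if the literal $l$ negates a default, and $f(l)=0$ otherwise. Under a set
$R\subseteq S$, the \emph{cost} of a leaf $l$ is $\infty$ if $\neg l\in R$, and $f(l)$ otherwise.
A true leaf costs $0$ and a false leaf costs $\infty$. The cost of a certificate or context is the
sum of the costs of its leaves, the hole excluded.

Let $\val(N)$ be the least cost of a certificate of $N$, and $\pd(N)$ the least cost of a context
of $N$. A minimum over nothing is $\infty$, and $\pd(l)=\infty$ for a literal with no leaf. At a
disjunction $\val$ is the minimum over the children, and at a conjunction it is their sum. We have
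$\pd(\rt)=0$, and for any other node $\pd(N)$ is the least contribution of a parent $M$. A
disjunction contributes $\pd(M)$, and a conjunction contributes $\pd(M)+\val(N')$, where $N'$ is its
other child.

These are the two traversals of \cite{Darwiche00}, with $(\min,+)$ in place of $(+,\times)$; see
\cite{MD25} for general semirings. The following counterpart of Darwiche's retraction formula holds
without smoothness.

\begin{theorem}\label{thm:look}
Let $\Delta$ be a DNNF, let no literal of $S$ negate a default, and let $R\subseteq S$. With costs
taken under $R$, we have $\card(\Delta\cup R)=\val(\rt)$, and for every $l\in R$,
\[
\card\bigl(\Delta\cup(R\setminus\{l\})\bigr)=\min\{\val(\rt),\ \pd(\neg l)+f(\neg l)\}.
\]
\end{theorem}

Decomposability is essential here. In $(A\vee B)\wedge(A\vee C)$ under $\{\neg A,\neg B,\neg C\}$,
every context of the leaf $A$ has infinite cost, yet retracting $\neg A$ restores consistency.

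A retraction can only lower $\val$ and $\pd$, and values above $K$ need not be distinguished. We
therefore store two integers $v(N),p(N)\in\{0,\dots,K\}$ for each node, subject to the following
inequalities:
\begin{itemize}
\item[-] $p(\rt)\le0$, and $v(N)\le\mathrm{cost}(N)$ for each leaf $N$;
\item[-] $v(M)\le v(N)$ and $p(N)\le p(M)$ for each disjunction $M$ and child $N$;
\item[-] $v(M)\le v(N)+v(N')$, $p(N)\le p(M)+v(N')$ and $p(N')\le p(M)+v(N)$ for each
conjunction $M$ with children $N,N'$.
\end{itemize}
To \emph{repair} is to lower the left side of a violated inequality to its right side, until none
is violated. After the first pass, an inequality is reexamined only when its right side has
changed. Figure~\ref{fig:repair} shows the resulting algorithm.

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\centerline{\underline{\bf Algorithm explain}}
\begin{tabbing}
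\quad\=\quad\=\quad\=\kill
$E\leftarrow S$; set every $v(N)$ and $p(N)$ to $K$; repair under $E$\\
for each $l\in S$, in the given order:\\
\>if $\neg l$ has no leaf, or $p(\neg l)+f(\neg l)\ge K$, then\\
\>\>$E\leftarrow E\setminus\{l\}$; repair under $E$\\
return $E$
\end{tabbing}
\end{minipage}}
\caption{Explaining a fault bound, or a conflict when $\Sigma=\emptyset$ and $K=1$.}
\label{fig:repair}
\end{figure}

\begin{theorem}\label{thm:repair}
Let $\Delta$ be a DNNF, let no literal of $S$ negate a default, and suppose
$\card(\Delta\cup S)\ge K\ge1$. The algorithm of Figure~\ref{fig:repair} returns an explanation of
this fault bound in time $O(mK)$. For every order on $S$, it returns the same set as testing the
literals one at a time in that order. In particular, a minimal conflict is found in time $O(m)$.
\end{theorem}

In the example of Section~\ref{sec:def}, take the order $\neg C,A,\neg B$. Initially
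$p(C)=p(\neg A)=1$ and $p(B)=0$, so $\neg C$ is retracted. This lowers $v(C)$ to $0$, which lowers
$p(\neg A)$ to $0$. The literals $A$ and $\neg B$ are therefore kept.

\section{Explaining by Repeated Traversal}\label{sec:calls}

Repair is cheap only while the stored values have a small range. We now ask what can be done by
simply calling the two traversals several times.

\begin{definition}
A \underline{retraction call} for a monotone property $P$ takes a set $R\subseteq S$. It reports
whether $R$ has property $P$ and, for each $l\in R$, whether $R\setminus\{l\}$ has it.
\end{definition}

Karp, Upfal and Wigderson \cite{KUW88} find maximal independent sets in $O(\sqrt n)$ parallel
rounds. They accept the longest feasible prefix of a random order, and then discard the elements
that can no longer be added. A retraction call supplies the second step, but it does not test the
prefixes. Figure~\ref{fig:sample} shows that a random guess at the prefix length is enough.

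\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\centerline{\underline{\bf Algorithm sample-explain}}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$E\leftarrow S$; $U\leftarrow S$ \qquad /* $U$ holds the undecided literals */\\
while $U\ne\emptyset$:\\
\>$u\leftarrow|U|$; choose $t$ with $1\le t\le\lceil u/2\rceil$\\
\>draw $j$ uniformly from $\{0,\dots,t\}$\\
\>draw $T$ uniformly from the $j$-element subsets of $U$\\
\>make a retraction call on $E\setminus T$\\
\>if $E\setminus T$ has property $P$, then\\
\>\>$E\leftarrow E\setminus T$\\
\>\>$U\leftarrow\{l\in U\setminus T: E\setminus\{l\}\text{ has property }P\}$\\
return $E$
\end{tabbing}
\end{minipage}}
\caption{Explaining a monotone property. Each round makes one call and otherwise takes
$O(n)$ time.}
\label{fig:sample}
\end{figure}

\begin{theorem}\label{thm:sample}
For every monotone property, the algorithm of Figure~\ref{fig:sample} returns an explanation.
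\begin{enumerate}
\item With $t=\lceil\sqrt u/2\rceil$, the expected number of calls is at most $8\sqrt n$.
\item For $n\ge2$, another rule for $t$ gives $O(\sqrt{r\log n}+\log n)$ calls in expectation.
Here $r$ is the largest size of an explanation, which the algorithm need not know.
\end{enumerate}
\end{theorem}

The operation of \cite{Darwiche00} offers more than a retraction call. It also allows assertions
and flips, and it returns counts. Our lower bounds allow for this.

\begin{definition}
A \underline{count call} takes any consistent set of literals $R$. It returns the number of models
of $\Delta\cup R'$ for $R'=R$ and for every consistent $R'$ obtained from $R$ by asserting,
retracting or flipping one literal. A \underline{consistency call} reports only which of these
numbers are zero.
\end{definition}

\begin{theorem}\label{thm:lower}
Consider algorithms that must find a minimal conflict in a set of $n$ literals, and that access
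$\Delta$ only through calls. In the worst case:
\begin{enumerate}
\item a deterministic algorithm needs $\Omega(n)$ count calls;
\item a randomized algorithm with success probability $2/3$ needs $\Omega(\sqrt n)$ consistency
calls;
\item a randomized algorithm with success probability $2/3$ needs $\Omega(n^{1/4})$ count calls.
\end{enumerate}
These bounds hold for theories on $n$ atoms that have ordered binary decision diagrams of constant
width, and hence d-DNNFs with $O(n)$ edges.
\end{theorem}

The first bound is matched by testing one literal at a time, and the second by
Theorem~\ref{thm:sample}. Once the DNNF itself is available, Theorem~\ref{thm:repair} solves the same
instances in time $O(n)$.

The hard theories hide a random partition of the atoms, as do those of \cite{KUW88}. The new
difficulty is that an exact count ordinarily reveals a great deal about the partition. We choose
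the models so that, for all sufficiently ambitious calls, the terms that depend on the partition
cancel exactly.

\section{Linear-Time Explanations in Truth Maintenance}

A truth maintenance system has to explain contradictions and entailed literals. The second task
reduces to the first. For a literal $l$, let $\Delta_{\neg l}$ be obtained by replacing the leaves
$l$ and $\neg l$ with false and true, and then conjoining $\neg l$. This is a DNNF with $O(m)$ edges
that is equivalent to $\Delta\wedge\neg l$. Thus $\Delta\cup R\models l$ exactly when $R$ is a conflict
of $\Delta_{\neg l}$.

\begin{corollary}
If $\Delta$ is a DNNF and $\Delta\cup S\models l$, then a minimal $E\subseteq S$ with
$\Delta\cup E\models l$ can be found deterministically in time $O(m)$.
\end{corollary}

Explanations may also consist of clauses. Suppose an unsatisfiable CNF with $k$ clauses is given
with a decomposition tree of width $w\ge1$. Following \cite{Darwiche00}, give each clause $\alpha$ a
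new atom $C_\alpha$; for our purpose it is enough to replace $\alpha$ by $\alpha\vee\neg C_\alpha$.
Each new atom is private to one leaf of the tree, so the width grows by at most one. By Theorem~1
of \cite{Darwiche00}, the result compiles into a DNNF in time and space $O(kw2^w)$. A minimal conflict
among the atoms $C_\alpha$ is a minimal unsatisfiable set of clauses. We therefore obtain one within
the time bound for compilation, under any order of preference among the clauses.

\section{Explaining the Behavior of Broken Devices}

Let the defaults state that components are healthy, and let $c=\card(\Delta\cup S)$ be finite. Then
$c$ is the least number of faults that accounts for the observations $S$. A literal $l$ is believed
after revision if it holds in every model of $\Delta\cup S$ with $c$ faults. Equivalently,
$\card(\Delta_{\neg l}\cup S)\ge c+1$.

An explanation $E$ of this fault bound supports the following statement: \emph{if at most $c$
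components are broken, then the observations in $E$ force $l$, and each of them is needed for that
conclusion.} Theorem~\ref{thm:repair} finds one directly. Alternatively, Theorem~\ref{thm:look}
implements a retraction call in time $O(m)$, so Theorem~\ref{thm:sample} applies.

\begin{corollary}
Let $\Delta$ be a DNNF, let no literal of $S$ negate a default, and let
$c=\card(\Delta\cup S)<\infty$. An explanation of a literal believed after revision can be found
deterministically in time $O(m(c+1))$, or without error in expected time $O(m\sqrt n)$.
\end{corollary}

\section{Finding Prime Implicants}

When $\Delta$ represents a classifier and $S$ an accepted instance, the prime implicants inside $S$
are called sufficient reasons \cite{DH20,Huang21}. They are the minimal conflicts of $\neg\Delta$, so
Theorem~\ref{thm:repair} applies whenever the negation converts to DNNF in linear time. Such
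conversions are known for sentential decision diagrams \cite{Darwiche11} and for \emph{decision-DNNF},
in which each disjunction has the form $(x\wedge\alpha)\vee(\neg x\wedge\beta)$. The latter class
includes the translations of free binary decision diagrams in \cite{Darwiche00}.

No such conversion is available for general d-DNNF, a class that is not polynomially closed under
negation \cite{Negation26}. Here we use counting together with Theorem~\ref{thm:sample}.

\begin{theorem}\label{thm:prime}
Suppose $S\models\Delta$. A prime implicant of $\Delta$ contained in $S$ can be found:
\begin{enumerate}
\item deterministically in time $O(m)$, if $\Delta$ is a decision-DNNF;
\item without error, using $O(m\sqrt n)$ rational arithmetic operations in expectation, if $\Delta$ is
a d-DNNF;
\item with probability at least $2/3$ in time $O(m\sqrt n)$, using words of $O(\log m)$ bits, if
$\Delta$ is a d-DNNF.
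\end{enumerate}
\end{theorem}

\section{Conclusion}

A truth maintenance system built on DNNF can give a minimal reason for a contradiction or an
entailed literal in linear time. To do so it must keep the results of its traversals, since any
black-box use of them needs polynomially many calls. Order $\sqrt n$ randomized calls nevertheless
suffice, and this lowers the $O(mn)$ bound for revised beliefs and for prime implicants of d-DNNF.
We leave two questions open. The randomized complexity with count calls lies between $n^{1/4}$ and
$n^{1/2}$, and we have not determined it. We also do not know whether a prime implicant of a general
d-DNNF can be found in near-linear time.

\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:look}}

A model of $\Delta\cup R$ satisfies the leaves of some certificate of the root. None of these leaves
contradicts $R$, so the certificate costs at most the cardinality of the model.

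Conversely, the leaves of a certificate of finite cost are consistent with each other and with $R$.
Extend them and $R$ to a model by making all remaining atoms true. Since $R$ negates no default, the
cardinality of this model equals the cost of the certificate. This proves the first equation.

Retracting $l$ changes the cost of just one leaf, namely $\neg l$, from $\infty$ to $f(\neg l)$.
Certificates that avoid this leaf keep their cost, and the least such cost is $\val(\rt)$. A
certificate that uses the leaf uses it exactly once. It therefore consists of the leaf and a context
whose cost is unchanged. The least new cost of such a certificate is $\pd(\neg l)+f(\neg l)$. Now apply
the first equation to $R\setminus\{l\}$. \qed

\subsection*{Proof of Theorem~\ref{thm:repair}}

Let $v^*(N)=\min\{\val(N),K\}$ and $p^*(N)=\min\{\pd(N),K\}$, with costs taken under the current set
$E$. These numbers satisfy all the inequalities.

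We always have $v\ge v^*$ and $p\ge p^*$. This holds initially. A retraction preserves it, because
$v^*$ and $p^*$ can only decrease. A repair step preserves it, because each right side is
nondecreasing in its variables.

When no inequality is violated, induction from the leaves gives $v\le\val$. Induction from the root
then gives $p\le\pd$. All stored values are at most $K$, so $v=v^*$ and $p=p^*$ after each repair.

Suppose $\card(\Delta\cup E)\ge K$, as is true at the start. By Theorem~\ref{thm:look}, the test in the
algorithm succeeds exactly when $\card(\Delta\cup(E\setminus\{l\}))\ge K$. The algorithm thus makes the
same decisions as testing one literal at a time, and it preserves the fault bound. A literal that is
kept could not be removed from a superset of the final set. By monotonicity it cannot be removed from
the final set either, so the output is an explanation.

There are $O(m)$ inequalities, each with at most two variables on its right side. Each variable
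decreases at most $K$ times during the whole run, and each leaf cost changes at most once. Keep for
each variable a list of the inequalities in which it appears on the right. Then each inequality is
examined $O(K)$ times, at constant cost each time. \qed

\subsection*{Proof of Theorem~\ref{thm:sample}}

The set $E$ always has property $P$. Say that a literal is \emph{confirmed} when it leaves $U$ but
stays in $E$. It is indispensable at that moment, and remains so by monotonicity. The output is
therefore an explanation, and it contains all confirmed literals.

Fix the state at the start of a round. Let $a$ literals be retracted and $b$ be confirmed in this
round, so that $u$ falls by $a+b$. We claim that
\begin{equation}\label{eq:round}
\Ex\left[\frac{2a}{t}+\frac{4tb}{u}\right]\ge1.
\end{equation}
Let $q_j$ be the probability that $P$ survives the removal of a uniform $j$-element subset of $U$ from
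$E$. Then $1=q_0\ge q_1\ge\dots\ge q_t$. Given $j$, the expectation of $a$ is $jq_j\ge jq_t$, so
$\Ex[a]\ge tq_t/2$.

Now fix $j<t$, and draw a further literal $l$ uniformly from $U\setminus T$. The set $T\cup\{l\}$ is a
uniform subset of size $j+1$. Hence the probability that $P$ survives the removal of $T$ but not of
$T\cup\{l\}$ is $q_j-q_{j+1}$. Given $j$, the expectation of $b$ is thus $(u-j)(q_j-q_{j+1})$. Since
$u-j\ge u/2$,
\[
\Ex[b]\ \ge\ \frac1{t+1}\cdot\frac u2\,(1-q_t)\ \ge\ \frac{u}{4t}\,(1-q_t).
\]
The two estimates together give \eqref{eq:round}.

\emph{Part 1.} Here $\sqrt u/2\le t\le\sqrt u$, so \eqref{eq:round} gives
$\Ex[(a+b)/\sqrt u]\ge1/4$. In every run, the sum of $(a+b)/\sqrt u$ over all rounds is at most
$\sum_{i=1}^n i^{-1/2}\le2\sqrt n$. Taking expectations, the expected number of rounds is at most
$8\sqrt n$.

\emph{Part 2.} Let $H=\sum_{i=1}^n1/i$. First fix $0<\delta\le1/2$ and use $t=\lceil\delta u\rceil$.
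Then $1/t\le1/(\delta u)$ and $4t/u\le4\delta+2/(\delta u)$, so \eqref{eq:round} gives
\[
\Ex\left[\frac{2(a+b)}{\delta u}+4\delta b\right]\ge1.
\]
Over all rounds, $(a+b)/u$ sums to at most $H$ and $b$ sums to at most $r$. From any state, the expected
number of remaining rounds is therefore at most $2H/\delta+4\delta r$.

Now proceed in phases $e=1,2,\dots$, where phase $e$ uses $\delta=2^{-e}$ for at most
$\lceil16H/\delta\rceil$ rounds. Let $e_0$ be the first phase with $\delta^2r\le H/2$, so that
$2^{e_0}=O(1+\sqrt{r/H})$. From phase $e_0$ on, the bound above is at most $4H/\delta$. By Markov's
inequality, each such phase ends the run with conditional probability at least $3/4$. The length of
phase $e$ is $O(H2^e)$, so the expected total is $O(H2^{e_0})=O(H+\sqrt{rH})$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $n\ge24$ be a multiple of $4$; other values are handled by adding irrelevant atoms. Let $S$ consist
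of the $n$ negative literals. We identify a truth assignment with a vector $y\in\{0,1\}^n$. Partition the
atoms into \emph{blocks} of size $c$, where $c=2$ for consistency calls and $c=4$ for count calls. Write
$y_B$ for the part of $y$ on block $B$, with the atoms listed in increasing order.

\paragraph{The theories.}
For $c=2$, let $\Delta$ state that some block is entirely true.

For $c=4$, define $\phi:\{0,1\}^4\to\{-1,0,1\}$ as follows, where $|z|$ is the number of ones in $z$:
\[
\phi(z)=
\begin{cases}
1 & \text{if } |z|\le1 \text{ or } z\in\{0111,1011\},\\
-1 & \text{if } |z|=2 \text{ or } z=1101,\\
0 & \text{if } z\in\{1110,1111\}.
\end{cases}
\]
Let $\psi(z)=(-1)^{|z|}\,|\phi(z)|$. Then
\begin{equation}\label{eq:cancel}
\sum_z\phi(z)=7-7=0,\qquad \sum_z\psi(z)=1-4+6-3=0,\qquad \phi(1111)=\psi(1111)=0.
\end{equation}
Put
\[
\sigma(y)=(-1)^{|y|}+\prod_B\phi(y_B)-\prod_B\psi(y_B).
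\]
If no $\phi(y_B)$ is zero, then $\sigma(y)=\prod_B\phi(y_B)$. Otherwise $\sigma(y)=(-1)^{|y|}$. In either
case $\sigma(y)=\pm1$. Let the models of $\Delta$ be the assignments with $\sigma(y)=-1$.

Both theories can be evaluated with constant memory by reading one block after another, so they have
ordered diagrams of constant width. In both, an assignment with at most one true atom per block is not a
model. An assignment whose only true atoms are two atoms of one block is a model. Consequently, \emph{the
minimal conflicts are the sets obtained from $S$ by retracting exactly one literal in each block}.

\paragraph{What a call reveals.}
Call a block \emph{uniform} for $R$ if $R$ makes all its atoms true or mentions none of them. Suppose some
blocks have been disclosed, and one of the following holds:
\begin{enumerate}
\item[(i)] two disclosed blocks are uniform for $R$;
\item[(ii)] $R$ makes every atom outside the disclosed blocks false.
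\end{enumerate}
We claim that the answer to the call on $R$ is determined by $R$ and the disclosed blocks. Let $R'$ differ
from $R$ on at most one atom. In case (i), some block is still uniform for $R'$. In case (ii), $R'$ makes
all undisclosed atoms false, with at most one exception.

For $c=2$, the theory $\Delta\cup R'$ is consistent exactly when some block has no atom made false by $R'$.
In case (i) there is such a block. In case (ii) no undisclosed block can be one.

For $c=4$, let $Q$ be the set of assignments that extend $R'$, and let $Q_B$ be its projection on $B$. The
number of models is $\bigl(|Q|-\sum_{y\in Q}\sigma(y)\bigr)/2$, and
\[
\sum_{y\in Q}\sigma(y)=\sum_{y\in Q}(-1)^{|y|}
+\prod_B\sum_{z\in Q_B}\phi(z)-\prod_B\sum_{z\in Q_B}\psi(z).
\]
The first term does not depend on the partition. In case (i), both products vanish by \eqref{eq:cancel}.
In case (ii), an undisclosed block contributes the factors $(1,1)$ to the two products if all its atoms
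are false. It contributes $(1,-1)$ if one atom is true, and $(2,0)$ if one atom is unmentioned. These
factors do not depend on how the undisclosed atoms are grouped. The claim follows.

\paragraph{Guessing the output.}
Suppose $b$ blocks remain undisclosed, and they form a uniformly random partition of the remaining atoms.
To be correct, a fixed output must retract exactly $b$ of these atoms, one from each block. By symmetry,
this has probability at most $g(b)=c^b/\binom{cb}{b}$. Since $\binom{cb+c}{b+1}\ge c\binom{cb}{b}$, the
function $g$ is nonincreasing. For both values of $c$, we have $g(2)<1$ and $g(3)\le2/5$.

\paragraph{Part 1.}
An adversary builds the partition, with $c=4$, as the calls arrive. Given $R$, it looks for eight
undisclosed atoms that are all true or all unmentioned. If they exist, it discloses them as two blocks,
and (i) holds. Otherwise at most $14$ undisclosed atoms are not false. It places these in at most four new
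blocks, filled up with other undisclosed atoms, and (ii) holds.

After at most $(n-8)/16$ calls, at least two blocks remain undisclosed. Since $g(2)<1$, some completion of
the partition makes the output wrong. By the claim, that completion agrees with all the answers given.

\paragraph{Parts 2 and 3.}
Fix the random choices of the algorithm, and draw the partition uniformly. To \emph{scan} a set $Y$ of
undisclosed atoms, repeatedly disclose the block of the first atom of $Y$ that is still undisclosed. Stop
when two blocks contained in $Y$ have been found, or when $Y$ is exhausted.

For each call on a set $R$, scan the undisclosed atoms that $R$ makes true. Then scan the undisclosed atoms
that $R$ does not mention. Afterwards (i) or (ii) holds. Thus the behavior of the algorithm depends only on
what has been disclosed. Conditional on the disclosures, the rest of the partition remains uniform.

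Put $h=n^{1-1/c}$. Suppose $s$ atoms of $Y$ are undisclosed, out of $u\le n$ undisclosed atoms in all. If
$s\ge h+c-1$, the next block lies inside $Y$ with probability
\[
\prod_{i=1}^{c-1}\frac{s-i}{u-i}\ \ge\ \left(\frac hn\right)^{c-1}=\frac1h .
\]
A scan therefore takes at most $2h$ such steps in expectation. Once $s<h+c-1$, it takes at most $h+3$ more.
So a scan discloses at most $6h$ blocks in expectation, and a call at most $12h$.

An algorithm that makes at most $n^{1/c}/(240c)$ calls thus has at most $n/(20c)$ blocks disclosed in
expectation. By Markov's inequality, with probability at least $9/10$ more than $n/(2c)\ge3$ blocks remain
undisclosed. Its success probability is at most $1/10+g(3)\le1/2$. Averaging over its random choices, there
is a partition on which it succeeds with probability at most $1/2$. Taking $c=2$ and $c=4$ gives the two
bounds. \qed

\subsection*{Proof of Theorem~\ref{thm:prime}}

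\emph{Part 1.} Construct a negation $\overline N$ of each node, bottom up. Complement the leaves. Replace
a conjunction by the disjunction of its negated children. Replace a decision
$(x\wedge\alpha)\vee(\neg x\wedge\beta)$ by $(x\wedge\overline\alpha)\vee(\neg x\wedge\overline\beta)$. The
only conjunctions in the result come from decisions, and they are decomposable. We obtain a DNNF for
$\neg\Delta$ with $O(m)$ edges, to which Theorem~\ref{thm:repair} applies.

\emph{Part 2.} We implement a retraction call for the property $R\models\Delta$. Give the literals of $R$
weight $1$, their negations weight $0$, and all other literals weight $1/2$. Evaluate $\Delta$ with sums at
disjunctions and products at conjunctions, counting true as $1$ and false as $0$. The result $G$ is the sum,
over the certificates of the root, of the products of their weights.

Two distinct certificates choose different children at some disjunction, so by determinism their leaves are
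jointly inconsistent. The two weights of each atom add up to $1$. Hence $G$ is the fraction of the
assignments extending $R$ that satisfy $\Delta$, and $R\models\Delta$ exactly when $G=1$.

Let $w_l$ be the weight of $l$. A certificate mentions each atom at most once, so $G$ is affine in the pair
$(w_l,w_{\neg l})$. Retracting $l\in R$ therefore changes $G$ to
\[
G+\frac12\left(\frac{\partial G}{\partial w_{\neg l}}-\frac{\partial G}{\partial w_l}\right).
\]
All the derivatives are obtained in a second traversal by the chain rule, as in \cite{Darwiche00}. A call
thus takes $O(m)$ arithmetic operations, and Theorem~\ref{thm:sample} applies.

\emph{Part 3.} We may assume that $m$ exceeds a suitable constant, since smaller inputs can be solved
exactly. Run the algorithm of Part~2 for at most $80\sqrt n$ rounds, computing modulo a prime drawn uniformly
from $[m^5,2m^5]$. Such a prime can be drawn by rejection sampling in time polynomial in $\log m$, with
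failure probability $o(1)$.

Compare this with the exact run that makes the same other random choices. The exact run is independent of
the prime. By Markov's inequality, it finishes within the limit with probability at least $9/10$. Within the
limit it makes $O(n^{3/2})$ tests of the form $G=1$. Each test asks whether the integer $2^{m+1}(1-G)$, which
lies in $[0,2^{m+1}]$, is zero. If nonzero, this integer has at most $m+1$ prime divisors.

The interval contains $\Omega(m^5/\log m)$ primes. The probability that any of these tests changes its outcome
modulo the prime is therefore $O(m^{5/2}\log m/m^5)=o(1)$. If none does, the two runs coincide. The success
probability is at least $9/10-o(1)\ge2/3$, and each round takes time $O(m)$. \qed

\end{document}
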